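# A critical Hölder exponent for local minima of neural networks with smooth neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filom, Kording and Farhoodi showed that the smooth hierarchical functions computed by an architecture with neurons of low arity satisfy non-trivial algebraic partial differential equations (PDEs). We ask whether a target that violates these equations has a locally nearest computable function. In other words, does the loss have spurious local minima when the functions at the neurons are trained? The answer depends on the $C^r$ topology in which "local" is understood. For an architecture with $m\ge3$ neurons we prove the following.

1. If $r<\frac{m-1}{m-2}$, every local minimum is global, for every data distribution. A version of this holds when only univariate activation functions are trained.
2. The exponent is sharp. On trees with distinct inputs and a branching root in which every hidden neuron reads an input, spurious local minima exist precisely when $r\ge\frac{m-1}{m-2}$.

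The PDE constraints also force such minima to be exceptional. For a generic smooth target, no non-degenerate network with neurons of low arity is a local minimum in any $C^r$ topology. On binary trees with at least three inputs, all distinct, no network at all is.

## 1. Introduction

### 1.1. Motivation

Fix a feedforward architecture and let each neuron apply an arbitrary smooth function to the signals it receives. If each neuron receives fewer signals than the network has inputs, the resulting functions satisfy algebraic PDEs determined by the architecture [FKF]. They therefore form a thin set in $C^r$ for large $r$. The authors of [FKF, §7] ask how the distance from a target to this set is related to the training error.

We study a question that comes before theirs: *does a target outside this set have a nearest computable function, even locally?* One might expect so, since a point near a smooth submanifold has a foot point on it. The simplest architecture shows that this expectation is wrong.

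**Example 1.1.** Functions $F=g(f(x,y),z)$ satisfy $F_{xz}F_y=F_{yz}F_x$. On $[-1,1]^3$ take $f=x+y$ and $g=u+z$, and consider the target
$$Y=x+y+z+R,\qquad R=(x-y)z,$$
which violates the PDE everywhere. The residual $R$ is orthogonal to all functions of $(x,y)$ and to all functions of $(x+y,z)$. So $(f,g)$ is a critical point of $\|F-Y\|_{L^2}^2$. Now perturb both neurons:
$$\tilde f=x+y+\varepsilon(x-y)\sin\lambda(x+y),\qquad \tilde g=u+z-\varepsilon z\cos\lambda u .$$
For fixed $\lambda$ the loss changes by
$$\varepsilon^2\Big(c_\lambda-2\lambda\int R^2\sin^2\lambda(x+y)\Big)+O(\varepsilon^3),$$
where $c_\lambda$ is bounded in $\lambda$. This is negative for large $\lambda$ and small $\varepsilon$. The first neuron writes the value of $x-y$ into a fine oscillation of its output, and the second neuron reads it.

**Example 1.2.** For $F=g(h(f(x,y),z),w)$, such a message must be relayed by $h$. Heuristically, each transmission attenuates it by a factor $\varepsilon\lambda$. The gain is then of order $\varepsilon(\varepsilon\lambda)^2$, while the cost is still of order $\varepsilon^2$. The perturbation pays off when $\varepsilon\lambda^2\gg1$, which allows it to be small in $C^r$ only for $r<2$. With $m$ neurons the same count suggests the exponent $\frac{m-1}{m-2}$. We prove that this relay works on every architecture, and that on chains no other perturbation does better.

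### 1.2. Statements of main results

**Terminology 1.3.** Let $Q=[-1,1]^n$.

- An **architecture** $\mathcal N$ is a finite directed acyclic graph whose sources are the inputs $x_1,\dots,x_n$. The other vertices are **neurons**. There is a single sink, the output neuron $o$, and the remaining neurons are **hidden**.
- A **network** $f=(f_v)$ assigns a smooth function on $\mathbb R^{d_v}$ to each neuron $v$ with $d_v$ incoming edges. We write $u_v(x)$ for the signal at a vertex $v$, and $\pi_v=(u_w)_{w\to v}$. Thus $u_v=f_v(\pi_v)$, and the network computes $F=F_f=u_o$.
- For real $r\ge1$, the **$C^r$ topology** is that of $C^r$ convergence of the $f_v$ on compact sets, with Hölder norms if $r\notin\mathbb N$. A $C^r$-local minimum is also a $C^{r'}$-local minimum for $r'>r$. It is **spurious** if it is not a global minimum.
- A **loss** is a functional $L(f)=\mathbb E\,\ell(F_f(X),Y)$, where $(X,Y)$ is any random pair with $X\in Q$. We assume that $\ell(\cdot,y)$ is convex, that its derivative is Lipschitz uniformly in $y$, and that $\ell(0,Y)$ and $\partial_1\ell(0,Y)$ are integrable. A network is **optimal** if no bounded measurable function of $X$ has smaller loss.
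- For a **target** $Y\in C^\infty(Q)$ we put $L_Y(f)=\|F_f-Y\|^2$. Unlabelled norms and inner products are those of $L^2$.
- The number $m(\mathcal N)$ is the least size of a set $S$ of neurons such that every input is joined to $o$ by a directed path with all its neurons in $S$. We set
$$r(m)=\frac{m-1}{m-2}\quad(m\ge3),\qquad r(1)=r(2)=\infty .$$

**Theorem 1.4.** *Let $\mathcal N$ be any architecture, let $L$ be any loss, and let $r<r(m(\mathcal N))$. Then every $C^r$-local minimum of $L$ is optimal. For $r=1$ this also holds in the larger space of networks whose functions $f_v$ are only $C^1$.*

No assumption is made on the width of the architecture, and the network may be degenerate.

The second regime considered in [FKF] has $f_v=\sigma_v(\langle c_v,\cdot\rangle)$, with a weight vector $c_v$ and a smooth univariate activation function $\sigma_v$. Here we assume that the neurons which read inputs, called the *first layer*, read nothing else, and that $o$ is not among them. A neuron is *live* if it is $o$ or is joined to $o$ by a path of non-zero weights.

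**Theorem 1.5.** *Consider such a network with $m$ live neurons. Let the rows of the matrix $W$ be the weight vectors, regarded in $\mathbb R^n$, of its live first-layer neurons. Suppose that the network is a $C^r$-local minimum of $L$ with respect to its activation functions, with $r<r(m)$. Then no bounded measurable function of $WX$ has smaller loss. In particular, the network is optimal if $W$ has rank $n$.*

We next turn to sharpness.

**Terminology 1.6.** An architecture is a **tree with distinct inputs** if every vertex other than the root $o$ has exactly one outgoing edge. Then $m(\mathcal N)$ is the number of neurons. The vertices feeding a neuron are its **children**. A neuron is **terminal** if all its children are inputs. A network on such a tree is **regular** if it satisfies two conditions:

- **(R1)** For non-terminal $v$, no first partial derivative of $f_v$ vanishes anywhere on $\pi_v(Q)$.
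- **(R2)** For terminal $v$, there is a non-zero $\rho_v\in C_c^\infty((-1,1)^{d_v})$, supported where $\nabla f_v\neq0$, such that $\int\rho_v\,\beta(f_v)=0$ for every continuous $\beta$.

Condition (R2) is automatic if $d_v\ge2$ and $f_v$ is not constant on the cube. Indeed, if $\chi$ is a bump function on a ball where, say, $\partial_1f_v\ne0$, one can take $\rho_v=\partial_1f_v\,\partial_2\chi-\partial_2f_v\,\partial_1\chi$. It also holds for $f_v(x)=x^2$, with $\rho_v$ odd.

**Theorem 1.7.** *Let $\mathcal N$ be a tree with distinct inputs whose root has at least two children. Suppose that exactly $k\ge2$ of its hidden neurons read at least one input, and let $r=\frac{k}{k-1}$. Then for every regular network $f$ there is a smooth target $Y\neq F_f$ such that*
$$L_Y(\tilde f)\ \ge\ L_Y(f)+\tfrac12\|F_{\tilde f}-F_f\|^2$$
*for all $\tilde f$ in a $C^r$-neighborhood of $f$. Moreover $\inf L_Y=0$, so $f$ is a spurious local minimum.*

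If every hidden neuron reads an input, then $k=m-1$ and the exponents of Theorems 1.4 and 1.7 agree.

**Corollary 1.8.** *Consider a tree as in Theorem 1.7, with $m\ge3$ neurons, in which every hidden neuron reads an input. Some smooth target has a spurious $C^r$-local minimum if and only if*
$$r\ \ge\ \frac{m-1}{m-2}.$$

This covers the recurrent architectures $u_j=f_j(u_{j-1},x_j)$. For an arbitrary binary tree with $n\ge4$ distinct inputs, we have $m=n-1$ and $k\ge\frac{n-1}2$. Its critical exponent therefore lies between $1+\frac1{n-3}$ and $1+\frac2{n-3}$.

The last theorem shows that the targets in Theorem 1.7 are exceptional. We call a network **non-degenerate** if its first derivatives satisfy the non-vanishing conditions (N1) and (N2) of §4.2 at some point of $Q$.

**Theorem 1.9.** *Suppose that every neuron of $\mathcal N$ has fewer than $n$ incoming edges. There is a residual set of targets $Y\in C^\infty(Q)$ for which the following hold for all $r$.*

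1. *No non-degenerate network is a $C^r$-local minimum of $L_Y$.*
2. *If $\mathcal N$ is a tree with distinct inputs in which every neuron has at least two children, then $L_Y$ has no $C^r$-local minimum at all.*

### 1.3. Related work

PDE constraints on superpositions go back to Hilbert and Ostrowski. They were studied for small architectures by Buck [Bu], for trees in [FFJK], and for general architectures in [FKF]. The proof of Theorem 1.9 uses the tree equations of [Bu, FFJK] and a variant of the count of derivatives in [FKF, §2].

Most work on loss landscapes fixes the activation functions and varies finitely many weights. Deep linear networks have no spurious local minima [Ka]. Small non-linearities create them [YSJ], and they can persist under arbitrary overparameterization [ZBGL]. Christof and Kowalczyk [CK] showed that they occur for every non-affine target when the activations are non-polynomial but contain an affine segment and the hidden layers have width at least two. Theorem 1.5 shows how this picture changes when the activations are trained.

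Two lines of work in function space are closest to ours. Bartlett, Evans and Long [BEL] consider compositions of arbitrary near-identity maps $\mathbb R^n\to\mathbb R^n$, and prove that every critical point of the quadratic loss is a global minimum. Their argument is of first order and uses the invertibility of the layers. With neurons of low arity, non-optimal critical points do exist, as in Example 1.1.

Duchamp and Stuetzle [DS] proved that planar principal curves are saddle points, and Gerber [Ge] carried this observation over to autoencoders. Example 1.1 is a second-order instability of the same kind, analogous to a failure of Legendre's condition. Theorem 1.4 rests instead on an interaction of order $m$, and Theorem 1.7 shows that no fixed smooth direction of perturbation can detect it in general. We know of no earlier regularity threshold for the existence of spurious local minima.

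Several ideas in the proofs have familiar sources. Carrying many variables on one wire is the idea behind Kolmogorov's superposition theorem [Ko]. Our random phases act like dither in signal processing [Sc]. Flexibility through fast oscillations, against rigidity at higher Hölder regularity, is the pattern known from isometric embeddings [Na, CDS]. In §4.2 we move a target toward its nearest point to gain stability, a device of Stechkin [St].

### 1.4. Outline of the paper

Theorems 1.4 and 1.5 are proved in §2. Section 3 explains the mechanism behind Theorem 1.7 on a chain and gives two further sharpness examples. Theorem 1.7 is proved in §4.1 and Theorem 1.9 in §4.2. Sections 5 and 6 contain concluding remarks and open questions. Appendix A proves a smoothing lemma.

## 2. Absence of spurious local minima

Fix a network $f$. Let $G(x,e)$ be the output obtained when a constant $e_v$ is added to each $f_v$, and put
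$$a_v(x)=\frac{\partial G}{\partial e_v}(x,0),\qquad\text{so that } a_o=1 .$$
We mark the signals of a perturbed network $f+\varphi$ with a tilde. Its output is $\tilde F(x)=G(x,e(x))$, where $e_v(x)=\varphi_v(\tilde\pi_v(x))$. If all $e_v$ are $O(\varepsilon)$, then uniformly on $Q$
$$\tilde F-F=\sum_v a_ve_v+O(\varepsilon^2).\tag{2.1}$$
No derivative of $\varphi$ enters the remainder. If the $f_v$ are only $C^1$, the remainder is $o(\varepsilon)$.

Write $\ell'=\partial_1\ell(F(X),Y)$. The symbol $\mathbb E_\theta$ denotes the average over a random perturbation. The symbol $\lesssim$ hides constants that do not depend on the perturbation.

**Lemma 2.1.** *Let $f$ be a $C^r$-local minimum with $r<r(m)$, and let $A\in C(Q)$. Suppose that, for either sign and all $0<\varepsilon\le\kappa\le\frac12$, there is a random perturbation $\varphi$ with the following properties, where $\lambda=\kappa/\varepsilon$:*

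1. *$\|\varphi_v\|_{C^j(K)}\lesssim\varepsilon\lambda^j$ for each integer $j\ge0$ and each compact cube $K$;*
2. *$\mathbb E_\theta\sum_va_ve_v=\pm\varepsilon(\kappa/2)^{m-1}A$ on $Q$.*

*Then $\mathbb E[\ell'A(X)]=0$. For $r=1$ it suffices that the $f_v$ be $C^1$ and that the first property hold for $j\le1$.*

*Proof.* Suppose that $c=|\mathbb E[\ell'A(X)]|>0$. We have
$$\ell(\tilde F,Y)\le\ell(F,Y)+\ell'\,(\tilde F-F)+C(\tilde F-F)^2 .$$
With the appropriate sign, (2.1) therefore gives
$$\mathbb E_\theta L(f+\varphi)\le L(f)-c\,\varepsilon(\kappa/2)^{m-1}+O(\varepsilon^2).$$
Since $r<r(m)$, there is $b\in(0,1)$ with $b>1-1/r$ and $(m-1)b<1$. Take $\kappa=\varepsilon^b$. For small $\varepsilon$ the negative term dominates, so some realization of $\varphi$ lowers the loss. By interpolation,
$$\|\varphi_v\|_{C^r(K)}\lesssim\varepsilon\lambda^r=\varepsilon^{1-r(1-b)}\to0 .$$
This contradicts local minimality.

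In the $C^1$ case the error term is $o(\varepsilon)$, and $\|\varphi_v\|_{C^1(K)}\lesssim\kappa$. Fix a small $\kappa$ and let $\varepsilon\to0$. ∎

The perturbations will be built from Kepler's equation, which makes the relay exactly linear on average.

**Lemma 2.2.** *For $|z|\le\frac12$, let $\psi(\tau,z)$ be the solution of $\psi+z\sin\psi=\tau$. Then $\sin\psi(\tau,z)$ is smooth and $2\pi$-periodic in $\tau$. If $\tau$ is uniformly distributed modulo $2\pi$, then $\mathbb E\,e^{i\psi(\tau,z)}=z/2$.*

*Proof.* The map $\psi\mapsto\psi+z\sin\psi$ is a diffeomorphism of the circle. So $\psi$ has density $(1+z\cos\psi)/2\pi$, whose first Fourier moment is $z/2$. ∎

*Proof of Theorem 1.4.* Let $S$ be a set of $m=m(\mathcal N)$ neurons as in Terminology 1.3. By minimality, every $w$ that is an input or belongs to $S\setminus\{o\}$ has an edge to some $p(w)\in S$. These edges form a tree rooted at $o$.

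Take smooth univariate functions $A_1,\dots,A_n$ bounded by $1$, and put $A(x)=\prod_iA_i(x_i)$. Take independent uniform phases $\theta_v$ for $v\in S\setminus\{o\}$. For $v\in S$, define a function of the variables $y=(y_w)_{w\to v}$ by
$$M_v(y)=\prod_{i:\ p(x_i)=v}A_i(y_{x_i})\ \prod_{w\in S:\ p(w)=v}\cos(\lambda y_w+\theta_w).$$
Leave the neurons outside $S$ unchanged, and set
$$\varphi_v=-\varepsilon M_v\sin\psi(\lambda f_v+\theta_v,\ \kappa M_v)\quad(v\ne o),\qquad \varphi_o=\pm\varepsilon M_o .$$
Each differentiation costs at most a factor $\lambda$, so the first property in Lemma 2.1 holds.

Fix $x\in Q$, and from now on evaluate $M_v$ at $\tilde\pi_v(x)$. For $v\in S\setminus\{o\}$ put
$$\tau_v=\lambda f_v(\tilde\pi_v)+\theta_v,\qquad\psi_v=\lambda\tilde u_v+\theta_v .$$
The vector $\tilde\pi_v$ depends only on the phases of neurons preceding $v$. Hence the $\tau_v$ are independent and uniform modulo $2\pi$. The definition of $\varphi_v$ gives
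$$\psi_v=\tau_v-\kappa M_v\sin\psi(\tau_v,\kappa M_v)=\psi(\tau_v,\kappa M_v).$$

By induction, $M_v$ is a function of those $\tau_w$ for which $w$ lies strictly below $v$ in the tree. In particular, $M_v$ is independent of $\tau_v$, and its factors $\cos\psi_w$ are mutually independent. Lemma 2.2 now yields, for $v\in S\setminus\{o\}$,
$$\mathbb E_\theta e_v=-\varepsilon\,\mathbb E_\theta[M_v\sin\psi_v]=0,\qquad \mathbb E_\theta\cos\psi_v=\frac\kappa2\,\mathbb E_\theta M_v .$$
Multiplying along the tree gives $\mathbb E_\theta M_o=(\kappa/2)^{m-1}A(x)$. This is the second property in Lemma 2.1.

Thus $\mathbb E[\ell'A(X)]=0$. The products $A$ span a dense subspace of $C(Q)$, so $\mathbb E[\ell'\mid X]=0$. For any bounded measurable $H$, convexity gives
$$\mathbb E\,\ell(H(X),Y)\ge L(f)+\mathbb E[\ell'\,(H-F)(X)]=L(f).\qquad∎$$

*Proof of Theorem 1.5.* Write $z_v=\sum_wc_{vw}u_w$, so that $u_v=\sigma_v(z_v)$. Choose real numbers $\nu_v$ for the live neurons, with $\nu_v=0$ on the first layer. For each live hidden neuron $w$ put
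$$\omega_w=\sum_{v\text{ live}}\nu_vc_{vw}.$$
Such a $w$ feeds, with non-zero weight, a live neuron outside the first layer. So a generic choice of the $\nu_v$ makes every $\omega_w$ non-zero. Whatever the activation functions are, we have the identity
$$\sum_{v\text{ live}}\nu_vz_v=\sum_{w\text{ live, hidden}}\omega_wu_w .\tag{2.2}$$

For live $v$ in the first layer, let $A_v$ be a smooth function bounded by $1$. For the other live hidden neurons let $A_v=1$. Using independent uniform phases $\theta_v$, add to the live activation functions
$$\varphi_v(z)=-\frac{\varepsilon A_v(z)}{\omega_v}\sin\psi\big(\lambda(\omega_v\sigma_v(z)-\nu_vz)+\theta_v,\ \kappa A_v(z)\big)\quad(v\neq o),$$
$$\varphi_o(z)=\pm\varepsilon\cos\Big(\lambda\nu_oz+\sum_{v\ne o}\theta_v\Big).$$
These satisfy the first property in Lemma 2.1.

Fix $x$. The numbers $A_v=A_v(\tilde z_v)$ are not random. As in the previous proof,
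$$\psi_v:=\lambda(\omega_v\tilde u_v-\nu_v\tilde z_v)+\theta_v=\psi(\tau_v,\kappa A_v),$$
where the $\tau_v=\lambda(\omega_v\sigma_v(\tilde z_v)-\nu_v\tilde z_v)+\theta_v$ are independent and uniform. So $\mathbb E_\theta e_v=0$ for hidden $v$. By (2.2), we have $\sum\psi_v=\lambda\nu_o\tilde z_o+\sum\theta_v$. Hence
$$\mathbb E_\theta e_o=\pm\varepsilon\operatorname{Re}\prod_{v\ne o}\mathbb E_\theta e^{i\psi_v}=\pm\varepsilon(\kappa/2)^{m-1}\prod_{v\text{ live, first layer}}A_v(\langle c_v,x\rangle).$$
Lemma 2.1, applied to perturbations of the activation functions, gives $\mathbb E[\ell'\mid WX]=0$. Since $F$ is itself a function of $Wx$, convexity finishes the proof. ∎

**Remark 2.3.** Suppose that the output neuron is required to be linear. Then any neuron $o'$ outside the first layer that feeds only the output, with non-zero weight, can play the role of $o$, because $a_{o'}$ is a non-zero constant. With $m$ and $W$ defined relative to $o'$, we again obtain $\mathbb E[\ell'\mid WX]=0$. In particular, fully connected Kolmogorov–Arnold networks with at least two layers and arbitrary smooth edge functions have no spurious $C^1$-local minima.

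## 3. Toy examples

For $Y=F+R$ we have
$$L_Y(\tilde f)-L_Y(f)=\|\tilde F-F\|^2-2\langle R,\tilde F-F\rangle .$$
To produce a local minimum, it therefore suffices to find a smooth $R\ne0$ such that
$$|\langle R,\tilde F-F\rangle|\lesssim\|\tilde F-F\|^2\tag{3.1}$$
for all $\tilde f$ near $f$, and then to scale $R$ down.

The main tool says that averaging over an input of a $C^{1+\alpha}$ neuron gains $\alpha$ derivatives. It is proved in Appendix A. Here $H^t$ is the Sobolev space on $\mathbb R$.

**Lemma 3.1.** *Let $0<\alpha\le1$ and $0\le t<1$. Let $g\in C^{1+\alpha}(I\times J)$, where $I$ and $J$ are compact intervals, and suppose that $|\partial_2g|\ge c>0$. Let $\zeta$ and $\rho$ be smooth and supported in the interiors of $I$ and $J$ respectively. Then*
$$T\beta(y)=\zeta(y)\int\beta(g(y,x))\rho(x)\,dx$$
*is bounded from $H^t$ to $H^{t+\alpha}$. The bound depends on $g$ only through $c$ and $\|g\|_{C^{1+\alpha}}$.*

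**Example 3.2.** This example outlines the argument carried out in §4.1. Consider the chain $u_1=f_1(x_0,x_1)$, $u_j=f_j(u_{j-1},x_j)$ for $2\le j\le m$, in which every neuron adds its two arguments. Take
$$R=\rho_1(x_0,x_1)\rho_2(x_2)\cdots\rho_m(x_m),$$
with $\rho_1$ antisymmetric and $\rho_m$ orthogonal to affine functions. For a nearby network,
$$\langle R,\tilde F-F\rangle=\langle\mu,\ T_2\cdots T_{m-1}\beta\rangle .$$
Here $\mu$ is the push-forward of $\rho_1$ under $\tilde f_1$, the operator $T_j$ is built from $\tilde f_j$ and $\rho_j$ as in Lemma 3.1, and $\beta(y)=\int\tilde f_m(y,x)\rho_m(x)\,dx$.

Both $\mu$ and $\beta$ vanish when $\tilde f=f$. They turn out to be $O(\|\tilde F-F\|)$, the first in $H^{-1}$ and the second locally in $L^2$. One derivative is missing for (3.1). The $m-2$ middle neurons supply it when $(m-2)\alpha\ge1$, that is, when $1+\alpha\ge r(m)$.

**Example 3.3.** The nomographic functions $\sigma(\sigma_1(x_1)+\dots+\sigma_n(x_n))$, with $n\ge2$, belong to the regime of Theorem 1.5 with $m=n+1$. So they have no spurious $C^r$-local minima for $r<\frac n{n-1}$.

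The network with $\sigma_i(x)=x^2$ and $\sigma=\mathrm{id}$ is regular, with $k=n$. By Theorem 1.7, it is a $C^{n/(n-1)}$-local minimum for some target $Y\ne F$. The networks used in §4.1 to show $\inf L_Y=0$ are nomographic in this case, so the minimum is spurious within this class. Hence the exponent of Theorem 1.5 is sharp for every $m\ge3$.

**Example 3.4.** The exponent of Theorem 1.7 cannot be lowered on any tree. Take a regular network in which each hidden neuron that reads no input simply adds its arguments. In the proof of Theorem 1.4, leave each such neuron $v$ unperturbed and give it the phase $\theta_v=\sum_{w\to v}\theta_w$.

Then $\psi_v=\sum_{w\to v}\psi_w$, so $\mathbb E_\theta e^{i\psi_v}=\prod_{w\to v}\mathbb E_\theta e^{i\psi_w}$, and all these numbers are real. The message thus crosses $v$ without attenuation, and Lemma 2.1 applies with $k+1$ in place of $m$. For $r<\frac k{k-1}$, this network is therefore never a spurious $C^r$-local minimum.

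## 4. General results

### 4.1. Spurious local minima on trees with distinct inputs

*Proof of Theorem 1.7.* Put $\alpha=\frac1{k-1}$, so that $r=1+\alpha=k\alpha$. Let $\tilde f$ lie in a small $C^r$-neighborhood of $f$, and put
$$\delta=\|\tilde F-F\|,\qquad\Lambda=\delta^{-1/r}.$$
We may assume $0<\delta\le1$. We shall construct $R$, depending only on $f$, for which (3.1) holds. For a neuron $v$, let $Q_v$ be the cube of the inputs below $v$.

**Step 1: normalizing the hidden signals.** We claim that, without changing $\tilde F$, we may assume that $\tilde f$ is $C^1$-close to $f$ and bounded in $C^r$ on a fixed large cube, and that
$$\|\tilde u_v-u_v\|_{L^2(Q_v)}\lesssim\delta\quad\text{for all hidden }v.\tag{4.1}$$

Fix a hidden neuron $v$. Write $F=\Theta(u_v,z)$ and $\tilde F=\tilde\Theta(\tilde u_v,z)$, where $z$ collects the inputs not below $v$. By (R1), $|\partial_1\Theta|$ is bounded below when the first argument is near the interval $u_v(Q_v)$. Choose $z$ with $\|(\tilde F-F)(\cdot,z)\|\lesssim\delta$.

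Near $u_v(Q_v)$, the map
$$\gamma_v=\Theta(\cdot,z)^{-1}\circ\tilde\Theta(\cdot,z)$$
is $C^1$-close to the identity and bounded in $C^r$. After cutting off $\gamma_v-\mathrm{id}$, it becomes a diffeomorphism of $\mathbb R$ with the same properties. It satisfies $|\gamma_v(\tilde u_v)-u_v|\lesssim|(\tilde F-F)(\cdot,z)|$.

For every hidden $v$, compose the output of $v$ with $\gamma_v$, and compose the corresponding argument of its parent with $\gamma_v^{-1}$. This proves the claim.

**Step 2: signed densities.** For terminal $v$, take $\rho_v$ from (R2). If $v$ is not terminal but reads some inputs, let $\rho_v$ be a non-zero smooth function of these inputs, with mean zero and compact support in the open cube. If $v$ reads no input, let $\rho_v=1$.

Let $R_v$ be the product of the $\rho_w$ over the subtree rooted at $v$, and let $S_v$ be its support. This is a compact subset of the interior of $Q_v$. By (R1) and (R2), $\nabla u_v\ne0$ on $S_v$.

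Cover $S_v$ by finitely many open boxes in $Q_v$, on each of which one partial derivative of $u_v$ is bounded away from zero. Any function $U$ that is $C^1$-close to $u_v$ can replace the corresponding coordinate on each box. Changing variables gives the following facts, uniformly in $U$.

- **(a)** The push-forward of Lebesgue measure on $S_v$ under $U$ has bounded density.
- **(b)** On $U(S_v)$, the push-forward of Lebesgue measure on $Q_v$ dominates a fixed positive multiple of Lebesgue measure.
- **(c)** If $U$ is bounded in $C^{1+\alpha}$, the push-forward of $R_v\,dx$ has a density bounded in $C^\alpha$.

For hidden $v$, define the density $\mu_v$ by $\int\mu_v\beta=\int_{Q_v}R_v\,\beta(\tilde u_v)$. For the unperturbed network, applying (R2) at a terminal neuron of the subtree gives
$$\int_{Q_v}R_v\,\beta(u_v)=0\quad\text{for every continuous }\beta.\tag{4.2}$$

**Step 3: the main estimate.** Let $k_v$ be the number of neurons in the subtree rooted at $v$ that read an input. We claim that for hidden $v$,
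$$\|\mu_v\|_{H^{-t}}\lesssim\Lambda^{-k_v\alpha-t}\qquad(0\le t\le r-k_v\alpha).\tag{4.3}$$
We argue by induction from the terminal neurons.

Suppose that $v$ is terminal, so that $k_v=1$ and $t\le1$. Put $U_s=u_v+s(\tilde u_v-u_v)$. By (4.2), (4.1) and (a), for smooth $\beta$,
$$\Big|\int\mu_v\beta\Big|=\Big|\int_0^1\!\!\int\rho_v\,\beta'(U_s)(\tilde u_v-u_v)\,dx\,ds\Big|\lesssim\delta\,\|\beta'\|_{L^2}.$$
Thus $\|\mu_v\|_{H^{-1}}\lesssim\Lambda^{-1-\alpha}$. The frequencies below $\Lambda$ therefore contribute $O(\Lambda^{1-t}\Lambda^{-1-\alpha})$ to the $H^{-t}$ norm. By (c), the frequencies above $\Lambda$ have $L^2$ norm $O(\Lambda^{-\alpha})$, so they contribute $O(\Lambda^{-\alpha-t})$. This gives (4.3).

Now let $v$ have neuron children $w_1,\dots,w_d$, and let $x'$ denote the inputs that $v$ reads. Since the inputs of the tree are distinct,
$$\int\mu_v\beta=\int\beta\big(\tilde f_v(y_1,\dots,y_d,x')\big)\,\mu_{w_1}(y_1)\cdots\mu_{w_d}(y_d)\,\rho_v(x')\,dy\,dx'.$$
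Each $\mu_{w_i}$ is supported near $u_{w_i}(Q_{w_i})$, where the partial derivatives of $\tilde f_v$ are bounded away from zero. Insert a fixed cutoff $\zeta(y_1)$, supported in this region and equal to $1$ on the support of $\mu_{w_1}$.

If $v$ reads an input, then $k_v=1+\sum k_{w_i}$ and $t\le r-2\alpha<1$. Freeze all variables except $y_1$ and one input, and apply Lemma 3.1. By duality,
$$\|\mu_v\|_{H^{-t}}\lesssim\|\mu_{w_1}\|_{H^{-t-\alpha}}\prod_{i>1}\|\mu_{w_i}\|_{L^1}.$$

If $v$ reads no input, then $k_v=\sum k_{w_i}$ and $t\le1$. The operator $\beta\mapsto\zeta\cdot\beta(\tilde f_v(\cdot,y_2,\dots,y_d))$ is bounded on $L^2$ and on $H^1$, hence on $H^t$. So
$$\|\mu_v\|_{H^{-t}}\lesssim\|\mu_{w_1}\|_{H^{-t}}\prod_{i>1}\|\mu_{w_i}\|_{L^1}.$$

The supports are bounded, so $L^1$ norms are controlled by $L^2$ norms. In both cases the indices on the right lie in the range allowed by the induction hypothesis, and (4.3) follows.

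**Step 4: the root.** Let $w_1,\dots,w_d$ now be the neuron children of $o$. If $d\ge2$, put $\chi=1$. If $d=1$, the root also reads an input, and we put $\chi=1/\partial_1f_o$ near $\pi_o(Q)$, where $\partial_1$ refers to the argument $u_{w_1}$. Define
$$R=R_o\,\chi(\pi_o),$$
a non-zero smooth function. With $\varphi=\tilde f_o-f_o$, we have
$$\tilde F-F=\varphi(\tilde\pi_o)+\big[f_o(\tilde\pi_o)-f_o(\pi_o)\big].$$
By (4.1) the bracket is $O(\delta)$ in $L^2$, and hence $\|\varphi(\tilde\pi_o)\|\lesssim\delta$.

Up to an error $O(\delta^2)$ in $L^1$, the bracket equals $\sum_i\partial_if_o(\pi_o)(\tilde u_{w_i}-u_{w_i})$. Each term of this sum is orthogonal to $R$. For $d\ge2$, integrate first over $Q_{w_j}$ with $j\ne i$ and use (4.2). For $d=1$, use $\chi\,\partial_1f_o=1$ and the fact that $\rho_o$ has mean zero.

In $\langle R,\varphi(\tilde\pi_o)\rangle$ we may replace $\chi(\pi_o)$ by $\chi(\tilde\pi_o)$ at a cost $O(\delta^2)$. Therefore
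$$\langle R,\tilde F-F\rangle=\int(\chi\varphi)(y,x')\,\mu_{w_1}(y_1)\cdots\mu_{w_d}(y_d)\,\rho_o(x')\,dy\,dx'+O(\delta^2).$$
Here $y$ ranges over $\prod_i\tilde u_{w_i}(S_{w_i})$ and $x'$ over the cube. By (b), the $L^2$ norm of $\varphi$ on this set is $\lesssim\|\varphi(\tilde\pi_o)\|\lesssim\delta$. By (4.3) with $t=0$,
$$\prod_i\|\mu_{w_i}\|_{L^2}\lesssim\Lambda^{-k\alpha}=\delta .$$
The Cauchy–Schwarz inequality now gives (3.1). Scale $R$ so that the constant in (3.1) is at most $\frac14$, and take $Y=F+R$. This proves the stated inequality.

**Step 5: the infimum is zero.** Cut $[-1,1]$ into $N$ equal intervals, numbered $0,\dots,N-1$. Let $s$ be a smooth function that returns the number of the interval, outside a set of small measure. The tree computes $\sigma\big(\sum_iN^{i-1}s(x_i)\big)$ for any smooth $\sigma$. Off a set of small measure, the inner sum takes a different constant value on each of the $N^n$ cells of the grid. So these functions, with $|\sigma|\le\max|Y|$, approximate $Y$ in $L^2$. ∎

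### 4.2. Generic targets

The PDE constraints supply directions in which a target can move while a smooth local minimum barely responds. We show that some of these directions destabilize the minimum.

Let $\Phi[F]$ be a polynomial in $F$ and its partial derivatives. We denote its linearization at $F$ by $\Phi'_Fh=\frac d{ds}\Phi[F+sh]\big|_{s=0}$. Derivatives of signals with respect to the offsets $e_w$ of §2 are always taken at $e=0$.

**Definition 4.1.** A network $f$ is **fragile** if there are an open box $P\subset Q$ with rational vertices, a polynomial $\Phi$ with rational coefficients, and a function $h$, such that
$$\Phi[F]\equiv0\quad\text{and}\quad\Phi'_Fh\not\equiv0\quad\text{on }P.$$
The function $h$ must be of one of two types, with $A$ and $B$ smooth.

- **(I)** $h=a_vB(\pi_v)$ for a neuron $v$.
- **(II)** $h=a_v\,b\,A(\pi_w)B(\pi_v)$, where $w\ne v$ are neurons joined by a path from $w$ to $v$, there are smooth $\xi,\eta$ with $\xi(\pi_v)=\eta(\pi_w)$ on $P$, and $b=\partial\xi(\pi_v)/\partial e_w$.

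**Proposition 4.2.** *The targets $Y$ for which some fragile network is a $C^r$-local minimum of $L_Y$, for some $r$, form a meagre subset of $C^\infty(Q)$.*

*Proof.* To each such pair $(Y,f)$ we attach a label consisting of the following data:

- integers $r,M\ge1$ and a rational $\varrho>0$ such that $f$ minimizes $L_Y$ on the ball $\mathcal B(f,2\varrho)$, where distances are measured in $C^r$ on the cubes $[-M,M]^{d_v}$;
- the box $P$, the polynomial $\Phi$, and an integer $q\ge1$ bounding the order of $\Phi$;
- an integer bound on $\|F\|_{C^s(Q)}$, where $s=q(2r+3)$;
- a set containing $f$, from a fixed countable cover of the space of networks by sets of diameter less than $\varrho$.

There are countably many labels. So it suffices to show that the set $\mathcal Y$ of targets with a given label is nowhere dense.

Take $Y\in\mathcal Y$ with its network $f$, and put $R=Y-F$. Choose $\rho\in C_c^\infty(P)$ with $\langle\rho,\Phi'_Fh\rangle\ne0$. Let $Z=(\Phi'_F)^*\rho$, where the star denotes the formal adjoint. Then $Z\in C_c^\infty(P)$ and $\langle Z,h\rangle\ne0$. Fix $0<\tau<1$, and for $t>0$ put
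$$Y_t=F+(1-\tau)R+tZ .$$
We show that $Y_t\notin\overline{\mathcal Y}$ for all small $t$. As $\tau$ and $t$ can be arbitrarily small, no point of $\mathcal Y$ is then interior to $\overline{\mathcal Y}$, which proves the proposition.

For a network $g$ and a target $Y'$, write
$$\Delta(g,Y')=L_{Y'}(g)-L_{Y'}(f)=\|F_g-F\|^2-2\langle Y'-F,\ F_g-F\rangle .$$
The constants below do not depend on $t$.

*Claim 1. If $Y_t\in\overline{\mathcal Y}$, then $\Delta(g,Y_t)\ge-Ct^{2r+3}$ for all $g\in\mathcal B(f,\varrho)$.*

Let $Y'\in\mathcal Y$ have the network $f'$, and put $H=F_{f'}-F$ and $\delta=\|H\|$. The networks $f$ and $f'$ are within distance $\varrho$ of each other. Minimality of $f$ gives $2\langle R,H\rangle\le\delta^2$. Minimality of $f'$ then gives
$$\Delta(g,Y')\ge\Delta(f',Y')\ge\tau\delta^2-2t|\langle Z,H\rangle|-2\delta\|Y'-Y_t\| .$$
Both $F$ and $F+H$ solve $\Phi=0$ on $P$. By Taylor's formula, $|\Phi'_FH|\lesssim\sum_{|\beta|\le q}|\partial^\beta H|^2$ on $P$. Since $H$ is bounded in $C^s$, Sobolev interpolation yields
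$$|\langle Z,H\rangle|=|\langle\rho,\Phi'_FH\rangle|\lesssim\|H\|_{H^q(Q)}^2\lesssim\delta^{2-2q/s}.$$
The infimum of $\tau\delta^2-Ct\,\delta^{2-2q/s}$ over $\delta\ge0$ is a negative constant times $t^{s/q}=t^{2r+3}$. As $\delta$ is bounded, letting $Y'\to Y_t$ proves the claim.

*Claim 2. For small $t$, there is $g\in\mathcal B(f,\varrho)$ with $\Delta(g,Y_t)\le-ct^{2r+2}$, where $c>0$.*

If $h$ has type (I), add $\varepsilon B$ to $f_v$. Then $F_g-F=\varepsilon h+O(\varepsilon^2)$, and $\langle R,h\rangle=0$ by minimality. Hence $\Delta(g,Y_t)\le C\varepsilon^2-2t\varepsilon\langle Z,h\rangle$. Taking $\varepsilon$ to be a suitable multiple of $t$ gives $\Delta(g,Y_t)\le-ct^2$.

If $h$ has type (II), let $\lambda$ be large, let $\varepsilon=\lambda^{-r-1}$, and let $\theta$ be a uniform phase. Obtain $g$ by adding
$$\varphi_w=\varepsilon A\sin(\lambda\eta+\theta),\qquad\varphi_v=\pm\varepsilon B\cos(\lambda\xi+\theta)$$
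to $f_w$ and $f_v$. These perturbations are $O(1/\lambda)$ in $C^r$. We have $e_w=\varphi_w(\pi_w)$ and $\tilde\pi_v=\pi_v+e_w\,\partial\pi_v/\partial e_w+O(\varepsilon^2)$. Since $\varepsilon\lambda^2\le1$,
$$e_v=\varphi_v(\pi_v)\mp\varepsilon^2\lambda\,bAB\,\sin(\lambda\xi+\theta)\sin(\lambda\eta+\theta)+O(\varepsilon^2),$$
where $A,\eta$ are evaluated at $\pi_w$ and $B,\xi$ at $\pi_v$. By (2.1),
$$\mathbb E_\theta(F_g-F)=\mp\tfrac12\varepsilon^2\lambda\,h_\lambda+O(\varepsilon^2),\qquad h_\lambda=h\cos\lambda\big(\xi(\pi_v)-\eta(\pi_w)\big).$$

Minimality of $f$ gives $2\langle R,F_g-F\rangle\le\|F_g-F\|^2\lesssim\varepsilon^2$ for both signs. So $\lambda|\langle R,h_\lambda\rangle|$ is bounded. On the support of $Z$ we have $h_\lambda=h$. With the appropriate sign, therefore,
$$\mathbb E_\theta\,\Delta(g,Y_t)\le\varepsilon^2\big(C-t\lambda|\langle Z,h\rangle|\big).$$
Taking $\lambda$ to be a large multiple of $1/t$ bounds this by $-\varepsilon^2=-ct^{2r+2}$. Some value of $\theta$ then gives the required $g$.

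For small $t$, the two claims together rule out $Y_t\in\overline{\mathcal Y}$. ∎

It remains to identify fragile networks. For a set $C$ of vertices, let $D(C)$ be the set of vertices $v$ such that every path from an input to $v$ meets $C$. The signals at the vertices of $D(C)$ are functions of $u_C=(u_w)_{w\in C}$. A network is **non-degenerate** if the following hold at some point $p\in Q$.

- **(N1)** For every set $T$ of vertices, the rank of $(du_v)_{v\in T}$ equals $\min\{|C|:T\subseteq D(C)\}$.
- **(N2)** We have $\partial u_v/\partial e_w\ne0$ whenever there is a path from $w$ to $v$. For an input $w=x_i$, this derivative means $\partial u_v/\partial x_i$.

The rank in (N1) never exceeds the stated minimum. By Menger's theorem, it attains the minimum for a suitable choice of first derivatives, namely $1$ along a maximum family of disjoint paths and $0$ elsewhere (compare [Li]). Condition (N2) holds when all first derivatives are positive. So both conditions hold whenever the numbers $\partial_jf_v(\pi_v(p))$ avoid a proper algebraic set, and they persist near $p$.

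**Lemma 4.3.** *If every neuron has fewer than $n$ incoming edges, then every non-degenerate network is fragile.*

*Proof.* We work near $p$, which we may take in the interior of $Q$. There each $\pi_v$ has constant rank. Let $l<n$ be the largest of these ranks, attained at the neuron $v_0$. We first find $w,v,\xi,\eta$ as in (II) such that
$$a_vb\ne0\qquad\text{and}\qquad\operatorname{rank}(\pi_w,\pi_v)>l.\tag{4.4}$$
Note that $a_v\ne0$ for every $v$, by (N2).

By (N1), there are sets $C$ of size $l$ for which $D(C)$ contains all vertices feeding $v_0$. Choose one with $D(C)$ maximal under inclusion. Then $\pi_{v_0}=\Gamma(u_C)$, where $\Gamma$ is composed of the functions at the neurons in $D(C)\setminus C$. Since $\pi_{v_0}$ has rank $l$, the differentials $du_C$ are independent and $\Gamma$ is an immersion. Let $\Xi$ be a local left inverse of $\Gamma$, so that $u_C=\Xi(\pi_{v_0})$.

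*Case 1: $C$ contains a neuron $w$.* As $C$ has minimum size, there is a path from $w$ to $v_0$. Take $v=v_0$, let $\xi$ be the $w$-component of $\Xi$, and let $\eta=f_w$. The identity $\pi_v=\Gamma(u_C)$ persists under an offset at $w$, so $b=1$.

Suppose that $(\pi_w,\pi_v)$ had rank $l$. By (N1), there would be a set $C'$ of size $l$ such that $D(C')$ contains $C$ and all vertices feeding $w$. Then $D(C')\supseteq D(C)$, so these sets are equal by maximality. Thus the vertices feeding $w$ lie in $D(C)$, and by acyclicity they lie in $D(C\setminus\{w\})$. This makes $u_w$ a function of $u_{C\setminus\{w\}}$, contradicting independence. So (4.4) holds.

*Case 2: $C$ consists of inputs.* Then $v_0\in D(C)$, while $o\notin D(C)$ because $l<n$. On a path from $v_0$ to $o$, let $v$ be the first vertex outside $D(C)$, and let $v'$ be its predecessor. Take $w=v_0$ and $\xi(\pi_v)=u_{v'}$. This signal is a function of $u_C$, hence a function $\eta$ of $\pi_w$.

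By (N2), we have $b\ne0$, and $\pi_v$ has a non-zero derivative with respect to an input outside $C$. The map $\pi_w$ does not depend on that input, so (4.4) holds again.

*Construction of $\Phi$.* For each of the countably many rational $\Phi$, the zero set of $\Phi[F]$ has nowhere dense boundary. Choose $p'$ near $p$ outside all these boundaries. Then $\Phi[F](p')=0$ implies that $\Phi[F]\equiv0$ near $p'$.

By the constant rank theorem, near $p'$ the signal of each neuron is a smooth function of at most $l$ of the signals it receives. Let $N$ be the number of neurons. By the chain rule, the entries of the $j$-jet of $F$ at $p'$ generate a field of transcendence degree at most $N\binom{j+l}{l}$ over $\mathbb Q$.

Consider the differentials, at this jet, of all rational polynomials that vanish at it. Their common kernel is the space of real-valued derivations of that field. So it has dimension at most $N\binom{j+l}{l}$.

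On the other hand, by (4.4) the functions $a_vb\,A(\pi_w)B(\pi_v)$ include the non-zero function $a_vb$ times every monomial in $l+1$ local coordinates. Their $j$-jets at $p'$ thus span a space of dimension at least $\binom{j+l+1}{l+1}$. For large $j$, one of them, say $h$, has its jet outside the common kernel. Hence some rational $\Phi$ has $\Phi[F](p')=0$ and $\Phi'_Fh(p')\ne0$. Take $P$ to be a small rational box around $p'$. ∎

**Lemma 4.4.** *On a tree as in Theorem 1.9(2), every network is a $C^\infty$ limit of fragile networks that compute the same function on $Q$.*

*Proof.* We use the following consequence of Sard's theorem. Suppose that $u_w$ is not constant. Suppose also that a non-zero continuous function on $Q$ depends on the inputs below $w$ only through $u_w$. Then this function is non-zero at an interior point where $\nabla u_w\ne0$, because regular values are dense in the interval $u_w(Q)$. In this proof, an input counts as lying below itself.

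*Case 1: the set $I$ of inputs on which $F$ does not depend is non-empty.* There is a neuron $v$ with $a_v\not\equiv0$ and a child $w$ of $v$ such that all inputs below $w$ lie in $I$. Indeed, if $F$ is constant, take $v=o$. Otherwise take a maximal subtree whose inputs lie in $I$, with root $w$ and parent $v$; then $F$ depends on an input below $v$, so $a_v\not\equiv0$.

Suppose that $u_w$ is a constant $c$. Add $\epsilon(y_w-c)$ to $f_v$, which changes no signal. For all but at most one value of $\epsilon$, we obtain $a_w\not\equiv0$. Now replace $v$ by $w$, and $w$ by one of its children. Since inputs are not constant, finitely many such steps bring us to a non-constant $u_w$.

At some point we now have $a_v\,\partial_iu_w\ne0$ with $x_i\in I$. There $\partial_ia_v$ and $\partial_i(a_vu_w)$ are not both zero. So the modified network is fragile, with $\Phi[F]=F_{x_i}$ and $h$ of type (I).

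*Case 2: $F$ depends on every input.* The root has fewer than $n$ children, so there is a hidden terminal neuron $w$. Say that it reads $x_1$ and $x_2$. Let $v$ be its parent and let $w'$ be another child of $v$. By the remark above, on some rational box $P$ we have $F_{x_1}\ne0$ and $\partial_3u_{w'}\ne0$, for an input $x_3$ below $w'$. In particular $a_v\ne0$ on $P$.

The function $F$ satisfies the tree equation
$$\Phi[F]=F_{x_1}F_{x_2x_3}-F_{x_2}F_{x_1x_3}=0,$$
whose linearization on $P$ is
$$\Phi'_Fh=F_{x_1}^2\,\partial_3\Big(\frac{Vh}{F_{x_1}}\Big),\qquad V=\partial_2-\frac{F_{x_2}}{F_{x_1}}\partial_1 .$$
The vector field $V$ annihilates $u_w$, and hence also $a_v$ and $\pi_v$.

Take $\xi(\pi_v)=u_w$ and $\eta=f_w$, so that $b=1$. Then $h_1=a_vx_2$ and $h_2=a_vx_2u_{w'}$ have type (II), and
$$\Phi'_Fh_2-u_{w'}\,\Phi'_Fh_1=F_{x_1}a_v\,\partial_3u_{w'}\ne0 .$$
So the network itself is fragile. ∎

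*Proof of Theorem 1.9.* Take $Y$ outside the meagre set of Proposition 4.2. Part (1) follows from Lemma 4.3. A network sufficiently close to a local minimum, and with the same loss, is itself a local minimum. So part (2) follows from Lemma 4.4. ∎

## 5. Conclusion

The PDE constraints of an architecture limit what it can compute, but they create no traps in the $C^1$ topology. Small oscillations can carry information about every input to the output, and they improve any network that is not already optimal. Each neuron on the way attenuates the message, which leads to the exponent $\frac{m-1}{m-2}$.

On the trees of Corollary 1.8, averaging over the inputs gives a matching obstruction, including at the endpoint. The spurious minima that then appear require special targets. For neurons of low arity, the linearized PDE constraints provide arbitrarily small changes of the target that destroy every non-degenerate local minimum.

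## 6. Future directions

1. *What is the critical exponent of a tree in which some hidden neuron reads no input?* We only locate it between $r(m)$ and $r(k+1)$. By Example 3.4, a message crosses a summing neuron for free. The cost of crossing a generic non-linear neuron is not determined here.
2. *Does Theorem 1.9(1) hold for degenerate networks on every architecture?* We remove the non-degeneracy assumption only for trees.
3. *When only activation functions and weights are trained, can spurious local minima persist for an open set of smooth targets?* The perturbations of §4.2 are not available in that regime.
4. *Can the perturbations of §2 be used in training?* Our results concern the loss landscape and give no convergence rate for any algorithm.

## Appendix A. Technical proofs

*Proof of Lemma 3.1.* For $j\ge1$, let $P_j$ be the orthogonal projection onto the frequencies of absolute value in $[2^{j-1},2^j)$. Let $P_0$ be the projection onto the remaining low frequencies. If $h$ is supported in a fixed interval and $\gamma>0$, then
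$$\|P_jh\|\lesssim2^{-\gamma j}\|h\|_{C^\gamma}.\tag{A.1}$$

Let $a(y,x)$ be a $C^\alpha$ function supported in $\operatorname{supp}\zeta\times\operatorname{supp}\rho$. The map $(y,x)\mapsto(y,g(y,x))$ is a $C^{1+\alpha}$ diffeomorphism onto its image. Therefore
$$\int\beta(g(y,x))\,a(y,x)\,dx=\int K_a(y,s)\beta(s)\,ds,\tag{A.2}$$
where $K_a$ has bounded support and $\|K_a\|_{C^\alpha}\lesssim\|a\|_{C^\alpha}$.

Take $a=\zeta\rho$ and apply (A.1) in the variable $s$. This gives
$$\|TP_i\beta\|\lesssim2^{-\alpha i}\|P_i\beta\| .$$
Next,
$$(T\beta)'=\int\beta'(g)\,\zeta\rho\,\partial_1g\,dx+\int\beta(g)\,\zeta'\rho\,dx .$$
Both terms have the form (A.2), so $\|T\beta\|_{C^{1+\alpha}}\lesssim\|\beta\|_{H^1}$. By (A.1),
$$\|P_jTP_i\beta\|\lesssim2^{\,i-(1+\alpha)j}\|P_i\beta\| .$$
Combining the two bounds gives
$$2^{(t+\alpha)j}\|P_jTP_i\beta\|\lesssim b_{j-i}\,2^{ti}\|P_i\beta\|,\qquad b_\nu=2^{(t+\alpha)\nu}\min\big(1,\,2^{-(1+\alpha)\nu}\big).$$
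Since $0<t+\alpha<1+\alpha$, the sequence $(b_\nu)_{\nu\in\mathbb Z}$ is summable. Young's inequality on $\ell^2$ now gives $\|T\beta\|_{H^{t+\alpha}}\lesssim\|\beta\|_{H^t}$. ∎
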